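# Sharp limits for extreme survival estimation in the Cox model with unknown hazard ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cox model with a Pareto type baseline, low-risk subjects survive far into the tail, but they inform on the baseline only through hazard ratios that must be estimated. We determine the best accuracy that a cohort of $n$ subjects can provide. The baseline satisfies Hall's condition with exponent $\alpha$, the covariate is qualitative and constant in time, and the censoring hazard is at most $\gamma$ times the failure hazard. We minimize the local minimax squared relative error of the tail index over all effect sizes and all designs, including sequential ones. For a binary covariate the minimum is equivalent to $(1+\gamma)^2\ln n/(2\alpha n(\ln\ln n)^2)$. For a fixed number $d$ of non-reference modalities it is equivalent to an explicit multiple of $n^{-1}(\ln n)^{1/d}(\ln\ln n)^{-1-1/d}$. No number of modalities gives asymptotically less than $6(1+\gamma)(\ln\ln n)^2/(\pi^2n)$, and this value is attained when $d/\ln\ln n\to\infty$. Corresponding results hold for extreme survival probabilities. The optimal designs depend on nominal parameter values and use hazard ratios that grow slowly with $n$. The lower bounds hold for all hazard ratios.

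## 1. Introduction

The proportional hazards model of Cox [7] ties the survival functions of all subjects to a single baseline $S_0$. Grama and Jaunâtre [14] use this to estimate very small survival probabilities. They keep the Nelson–Aalen estimator below a threshold and fit a Pareto tail of index $\theta$ above it, treating the regression parameter $\beta$ as known. Under Hall's condition, their Theorem 3.1 gives for the Kullback–Leibler loss of the estimated index the rate
$$
\Big(\frac{\ln n}{n}\Big)^{1-\frac{\varrho_2}{\varrho_1}\frac{1+\gamma}{1+\gamma+2\alpha}} .
$$
Here $\alpha$ is the Hall exponent, $\gamma$ measures the censoring, and $\varrho_1\le\varrho_2$ are the extreme relative risks. The exponent is always less than one, and it decreases as the risks spread out.

We ask how far such a rate can be improved by the most favourable covariates. A wide spread of risks should help, since low-risk subjects live long enough to reveal the remote tail. If $\beta$ is known, it even gives a squared error of order $1/n$ (Proposition 5.2). But a group that outlives the reference group shares few failure times with it, and its hazard ratio is then hard to estimate. We show that this conflict sets the limit, and we compute the limit with its constant.

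The construction is a ladder of groups with geometrically decreasing risks. Each group is compared with the next one while both are at risk, and the tail is read off the last group. Adding one group of suitably low risk to the reference group brings the squared error within a logarithmic factor of $1/n$. With many groups it falls to $6(1+\gamma)(\ln\ln n)^2/(\pi^2n)$. For a qualitative covariate, no choice of effects, allocation or estimator does asymptotically better. The Hall exponent, which governs the classical rates, does not appear in this last limit.

Without covariates or censoring, the optimal squared error has order $n^{-2\alpha/(2\alpha+1)}$; see Hall and Welsh [16], and Drees [9] for bounds on the constant. Adaptation to $\alpha$ is studied in [4, 5], and censoring in [10]. The paper [15] treats censored data with a qualitative covariate, using one threshold for each modality. The factor $\ln\ln n$ in [4, 5] is a price for not knowing $\alpha$. Ours is a price for not knowing $\beta$, and it remains when $\alpha$ is given.

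On the design side, the closest work is that of Konstantinou, Biedermann and Kimber [17], who optimize the design for a Cox coefficient. As in Chernoff [6], our designs are optimal locally. We are not aware of an earlier bound over all designs for the tail of the baseline.

Several ingredients are classical. Ratios of weighted Nelson–Aalen integrals were used to estimate a hazard ratio by Andersen [1]. Linking two distant laws through intermediate ones is the idea of bridge and path sampling [3, 12]. The number $\pi^2/6$ is the error variance when the Cox model is written as a transformation model; see for instance [8]. The lower bounds combine the van Trees inequality [13] with the duality idea of Elfving [11].

Section 2 gives the model, the estimators and the main theorems. Explicit rates are computed in Section 3, and the designs are described in Section 4. Section 5 deals with quantitative covariates and with known coefficients. The proofs are in the Appendix.

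## 2. Main results

### 2.1. Notations and model

The covariate is constant in time and has modalities $0,1,\dots,d$. A subject of modality $j$ has a failure time $X>1$ with hazard function
$$
h(t\mid j)=e^{\beta_j}h_0(t),\qquad \beta_0=0 .
$$
We observe $\min(X,C)$ and $\mathbb 1_{X\le C}$, where the censoring time $C\le\infty$ is independent of $X$ given the modality. Write $H_0(x)=\int_1^xh_0$ and $S_0=e^{-H_0}$. The constants $\alpha,c_1,\theta^*>0$ and $\gamma\ge0$ are fixed throughout.

**C1.** For some $\theta>0$ and all $t>1$, $\ |th_0(t)-1/\theta|\le c_1t^{-\alpha/\theta}$.

**C2.** The censoring time has a hazard function satisfying $h_C(t\mid j)\le\gamma\,h(t\mid j)$ for all $t$ and $j$.

Condition C1 is the Hall condition of [14]. In the same paper, the ratio $h_C/h$ is assumed to converge to $\gamma$; in C2 we bound it instead. The case $\gamma=0$ means no censoring.

A *design* chooses the modality of each of the $n$ subjects. The choice may be randomized and may depend on the outcomes of the earlier subjects. Given its modality, a subject is independent of the past.

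To treat probabilities and the tail index together, put
$$
\theta_x=\frac{\ln x}{H_0(x)}\quad(x<\infty),\qquad \theta_\infty=\theta ,
$$
so that $S_0(x)=x^{-1/\theta_x}$. We let $x=x_n\to\infty$, the value $x_n=\infty$ being allowed. The number $d=d_n\ge1$ may also depend on $n$.

Fix a sequence $r_n\to0$ with $r_n\ge n^{-1/4}$. For a vector $\beta^*\in\mathbb R^d$ of nominal effects, let $\mathcal P_n(\beta^*)$ be the set of models satisfying C1, C2 and
$$
|\ln(\theta/\theta^*)|\le r_n,\qquad \max_j|\beta_j-\beta_j^*|\le r_n .
$$
The quantity studied in this paper is
$$
\mathcal R_n=\inf_{\beta^*}\ \inf_{\text{design}}\ \inf_{\widetilde\theta}\ \sup_{\mathcal P_n(\beta^*)}\mathbb E\ln^2\frac{\widetilde\theta}{\theta_x}. \tag{2.1}
$$
Thus the experimenter may choose the approximate size of the effects, but has to estimate their exact values. A lower bound on $\mathcal R_n$ applies to every cohort, in particular to one with fixed coefficients.

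It is convenient to change the time scale. Set
$$
p=\frac1{1+\gamma},\qquad s=\frac{\ln t}{p\theta^*},\qquad s_x=\frac{\ln x}{p\theta^*},\qquad s^\circ=\frac{\ln n}{2\alpha p},\qquad B=\min(s_x,s^\circ).
$$
The time $s^\circ$ is roughly where the bound in C1 reaches $n^{-1/2}$. The depth $B$ tends to infinity and is $O(\ln n)$. We denote by $R>1$ the solution of
$$
R^d\ln R=B. \tag{2.2}
$$

### 2.2. Estimators

Suppose that $n_j$ subjects are assigned to modality $j$, for $j=0,\dots,J$. On the scale $s$, let $N_j(s)$ count their observed failures and let $Y_j(s)$ be the number at risk. For a probability density $\omega$ on $(0,\infty)$, define
$$
\widehat a_j(\omega)=\max\Big\{\frac1n,\ \int\omega(s)\,\frac{dN_j(s)}{Y_j(s)}\Big\}.
$$
Given densities $\omega_1,\dots,\omega_{J+1}$, the *ladder estimator* is defined by
$$
\frac{p\,\theta^*}{\widehat\theta_x}=\widehat a_J(\omega_{J+1})\prod_{j=1}^J\frac{\widehat a_{j-1}(\omega_j)}{\widehat a_j(\omega_j)} . \tag{2.3}
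$$
The $j$-th ratio estimates $e^{\beta_{j-1}-\beta_j}$, whatever the baseline.

The densities $\omega_1,\dots,\omega_J$ are chosen in Section 4. The last one is always the following. For a fixed $\eta\in(0,1/4)$, with $s'=(1+\eta)s^\circ$ and $1/\infty=0$,
$$
\omega_{J+1}=\frac{1}{s_x}\mathbb 1_{(0,\,\min(s_x,s')]}+\Big(1-\frac{s'}{s_x}\Big)_+\frac{1}{\eta s^\circ}\mathbb 1_{(s',\,s'+\eta s^\circ]} . \tag{2.4}
$$
In other words, the last group is treated as in [14]: the Nelson–Aalen estimator is used up to the threshold $s'$, and a Pareto tail is fitted beyond it.

### 2.3. Optimality over all designs

**Theorem 2.1.** *Let $x_n\to\infty$.*

*(i) For every sequence $d=d_n$,*
$$
\mathcal R_n\ge(1+o(1))\,\frac{6(1+\gamma)}{\pi^2}\,\frac{\ln^2B}{n}. \tag{2.5}
$$

*(ii) If $d=o(\ln B)$, then*
$$
\mathcal R_n\ge(1+o(1))\,(1+\gamma)\,\frac{d^2R}{n\ln R}. \tag{2.6}
$$

Both bounds remain true if the censoring law is revealed to the statistician. They are sharp.

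**Theorem 2.2.** *Let $x_n\to\infty$. Non-sequential designs and the estimator (2.3) give the following.*

*(i) If $d/\ln B\to\infty$, equality holds in (2.5). If $\liminf d/\ln B>0$, then $\mathcal R_n=O(\ln^2B/n)$.*

*(ii) If $d=o(\ln B)$, equality holds in (2.6).*

When $d=o(\ln B)$ we have $R\to\infty$ and $d\ln R\sim\ln B$. The bound (2.6) then exceeds (2.5) by a factor of order $R/\ln^3R$. Hence about $\ln B$ modalities are necessary and sufficient to reach the best order.

## 3. Explicit rates for the tail index and the survival probabilities

For fixed $d$, equation (2.2) gives $\ln R\sim d^{-1}\ln B$ and $R\sim(dB/\ln B)^{1/d}$. For $x=\infty$ we have $B=(1+\gamma)\ln n/(2\alpha)$. Theorems 2.1 and 2.2 therefore yield the following.

**Corollary 3.1.** *For the tail index $\theta$ and fixed $d\ge1$,*
$$
\mathcal R_n\sim(1+\gamma)\,d^3\Big(\frac{d(1+\gamma)}{2\alpha}\Big)^{1/d}\frac{(\ln n)^{1/d}}{n\,(\ln\ln n)^{1+1/d}} .
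$$
*In particular, for a binary covariate,*
$$
\mathcal R_n\sim\frac{(1+\gamma)^2}{2\alpha}\,\frac{\ln n}{n(\ln\ln n)^2}.
$$
*If $d/\ln\ln n\to\infty$, then*
$$
\mathcal R_n\sim\frac{6(1+\gamma)}{\pi^2}\,\frac{(\ln\ln n)^2}{n}.
$$

The last limit can be reached knowing only a positive lower bound for $\alpha$. Indeed, decreasing $\alpha$ enlarges the class in C1 and changes $\ln B$ by a bounded amount.

The losses used in [14] are $\mathcal K(\theta',\theta)=\theta'/\theta-1-\ln(\theta'/\theta)$ and the relative mean square error $\mathbb E\ln^2(\widetilde S_0(x)/S_0(x))$.

**Corollary 3.2.** *If the loss in (2.1) is replaced by $\mathcal K(\widetilde\theta,\theta_x)$, the resulting risk is equivalent to $\mathcal R_n/2$. If $x_n<\infty$ and the loss is replaced by $\ln^2(\widetilde S_0(x)/S_0(x))$, the risk is equivalent to $(\ln x/\theta^*)^2\,\mathcal R_n$.*

This locates the frontier of extrapolation. When $d/\ln\ln n\to\infty$, the optimal relative mean square error for $S_0(x_n)$ tends to zero if and only if
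$$
\ln x_n=o\big(\sqrt n/\ln\ln n\big).
$$
For a binary covariate the condition is $\ln x_n=o(\sqrt{n/\ln n}\,\ln\ln n)$.

## 4. The selection of the design

Write $\sigma_j=e^{-\beta_j^*}$. This is the nominal lifetime of modality $j$ on the scale $s$, and $\sigma_0=1$. Put $L=\ln B$ and $\Lambda=\ln R$. Subjects left over after rounding are ignored.

### 4.1. Few modalities

Let $d=o(L)$. Take $J=d$ and
$$
\sigma_j=R_1^{\,j},\qquad R_1=(1+4\eta)^{1/d}R,\qquad n_0=\lfloor n/\Lambda\rfloor,\qquad n_1=\dots=n_d=\lfloor(n-n_0)/d\rfloor .
$$
For $1\le j\le d$, let $\omega_j$ be uniform on $(0,(1-\eta)\Lambda\sigma_{j-1}]$. Each comparison thus runs until the earlier group is almost exhausted. Only a vanishing share of the subjects goes to the reference group, although its tail is the target.

### 4.2. Many modalities

Fix a spacing $\lambda>0$ and a $C^1$ probability density $\omega$ with compact support in $(0,\infty)$. Take
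$$
\sigma_j=Be^{-(J-j)\lambda},\qquad 1\le j\le J,
$$
where $J$ is the largest integer for which $\sigma_1\ge\sqrt L$. Then $J\sim L/\lambda$. Put $n_0=n_1=n_J=\lfloor n/\sqrt L\rfloor$, and give $\lfloor(n-3n_0)/J\rfloor$ subjects to each of the other groups. Let $\omega_1$ be uniform on $(0,\frac14\ln L]$, and let
$$
\omega_j(s)=\sigma_j^{-1}\omega(s/\sigma_j),\qquad 2\le j\le J .
$$
The constant $6/\pi^2$ is approached as $\lambda\to0$ and $\omega$ approaches the density
$$
\omega_*(y)=\frac{6}{\pi^2y}\int_y^\infty(\ln u+\kappa)e^{-u}\,du , \tag{4.1}
$$
where $\kappa=0.577\ldots$ is Euler's constant. Every inner group occurs once in a numerator and once in a denominator of (2.3). The two errors nearly cancel, so a small spacing does no harm.

## 5. Quantitative covariates and known coefficients

Consider now $h(t\mid z)=e^{\beta\cdot z}h_0(t)$, where the design chooses $z$ in the closed unit ball of a Euclidean space. Define the risk as in (2.1), with the neighbourhood $\|\beta-\beta^*\|\le r_n$. The log-linear structure brings no gain within the range of hazard ratios used by the ladder.

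**Theorem 5.1.** *In this model, let the first infimum in (2.1) be taken over $\|\beta^*\|\le\ln B$. Then the risk is equivalent to $6(1+\gamma)\ln^2B/(\pi^2n)$.*

The next result shows that the logarithmic factors are due to the estimation of $\beta$, and that Theorem 5.1 needs a restriction on $\beta^*$.

**Proposition 5.2.** *(i) In the model of Section 2, if $\beta=\beta^*$ is known, the risk (2.1) has exact order $1/n$.*

*(ii) In the log-linear model with unknown $\beta$, if $x=\infty$ and $\|\beta^*\|=2\ln B$, some design and estimator have risk $O(1/n)$.*

## 6. Conclusion

Under C1 and C2, a qualitative covariate can remove the polynomial loss of accuracy that is usual in tail estimation. A logarithmic loss remains, because the hazard ratios must be estimated. We have found its order for every growth rate of the number of modalities, and its constant when $d/\ln B$ tends to zero or to infinity. The constant for $d$ proportional to $\ln B$ is left open.

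The upper bounds are asymptotic and local. They require approximate values of the parameters, and the long follow-up that C2 permits for low-risk groups.

## Appendix A. Proofs of the results

Put $w_j=e^{\beta_j}$, $\ell(s)=\theta^*th_0(t)$ and $\ell_\infty=\theta^*/\theta$. On the scale $s$, modality $j$ has failure hazard $pw_j\ell$. By C2, the sum of its failure and censoring hazards is at most $w_j\ell$. Condition C1 becomes
$$
|\ell(s)-\ell_\infty|\le c_1\theta^*\exp(-\alpha p\,\ell_\infty s). \tag{A.1}
$$
Write $\langle f\rangle=s_x^{-1}\int_0^{s_x}f$, or $\langle f\rangle=\lim_{s\to\infty}f(s)$ if $x=\infty$. Then $\theta^*/\theta_x=\langle\ell\rangle$.

All terms $o(\cdot)$ and $O(\cdot)$ are uniform in $j$ and over $\mathcal P_n(\beta^*)$, and $n$ is assumed large. In particular,
$$
\ell_\infty=1+o(1),\qquad w_j\sigma_j=1+o(1),\qquad \int_0^\infty|\ell-\ell_\infty|=O(1),\qquad \langle\ell\rangle=1+o(1). \tag{A.2}
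$$
We denote by $\xi$ a standard exponential variable. Recall that $\mathbb E\ln\xi=-\kappa$ and $\operatorname{Var}\ln\xi=\pi^2/6$.

### A.1. Proof of Theorem 2.1

We use the van Trees inequality in the following form [13]. Let a family of densities be absolutely continuous in $a\in[-A,A]$, with centred scores and Fisher information $I(a)$. Let $\mu$ be an absolutely continuous probability density on this interval that vanishes at $\pm A$, and let $\Psi$ be absolutely continuous. Then every estimator $T$ satisfies
$$
\int\mathbb E_a(T-\Psi(a))^2\mu(a)\,da\ \ge\ \frac{\big(\int\Psi'\mu\big)^2}{\int I\mu+\int\mu'^2/\mu}. \tag{A.3}
$$

**Lemma A.1.** *Fix $\eta\in(0,1/4)$. Let $\psi$ be a measurable function that is constant on $((1-\eta)s^\circ,\infty)$, and let $m_0=0,m_1,\dots,m_d$ be real numbers. Assume that $|\psi|\le\ln n$, $|m_j|\le\ln n$, $\langle\psi\rangle\ge1$ and*
$$
\mathbb E\big(\psi(\sigma_j\xi)-m_j\big)^2\le1\qquad\text{for all }j. \tag{A.4}
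$$
*Then, for every design and estimator,*
$$
\sup_{\mathcal P_n(\beta^*)}\mathbb E\ln^2(\widetilde\theta/\theta_x)\ge(1+o(1))\frac{\langle\psi\rangle^2}{pn}.
$$
*The term $o(1)$ does not depend on $\beta^*$, $d$, $\psi$, the $m_j$, the design or the estimator.*

*Proof.* Let $A=n^{-1/2+\eta/4}$ and $\varepsilon=2A\ln n$. For $|a|\le A$, consider the model
$$
\ell=e^{a\psi},\qquad \beta_j=\beta_j^*-am_j ,
$$
with censoring hazard $\gamma pe^{-\varepsilon}/\sigma_j$ on the scale $s$. The censoring law does not depend on $a$. The failure hazard of modality $j$ is $p\,e^{a(\psi-m_j)}/\sigma_j$, and $|a(\psi-m_j)|\le\varepsilon\le r_n$. So C2 and the neighbourhood conditions hold.

The left side of (A.1) vanishes for $s>(1-\eta)s^\circ$. For smaller $s$ it is at most $2\varepsilon$, while the right side is at least $n^{-1/2+\eta/2+o(1)}$. Hence the family lies in $\mathcal P_n(\beta^*)$.

The score of a subject of modality $j$ is the integral of $\psi-m_j$ against its counting process martingale. Its failure hazard is at most $pe^{\varepsilon}/\sigma_j$, and it is at risk at time $s$ with probability at most $\exp(-e^{-\varepsilon}s/\sigma_j)$. Its information is therefore at most
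$$
pe^\varepsilon\int_0^\infty\big(\psi(\sigma_jy)-m_j\big)^2\exp(-e^{-\varepsilon}y)\,dy\ \le\ pe^\varepsilon\big(1+4(e^\varepsilon-1)\ln^2n\big)=p+o(1).
$$
Here we used (A.4) and $\int_0^\infty(\exp(-e^{-\varepsilon}y)-e^{-y})\,dy=e^\varepsilon-1$.

The allocation rule contributes a factor free of $a$ to the likelihood, and the scores of successive subjects are martingale differences. Thus $I(a)\le n(p+o(1))$ for every design.

Take $\mu(a)=A^{-1}\cos^2(\pi a/(2A))$, for which $\int\mu'^2/\mu=\pi^2/A^2=o(n)$. The target $\Psi(a)=\ln(\theta^*/\theta_x)=\ln\langle e^{a\psi}\rangle$ has derivative $\langle\psi\rangle+O(\varepsilon\ln n)$. The lemma follows from (A.3). ∎

It remains to construct $\psi$ and the $m_j$ for an arbitrary $\beta^*$.

*Proof of (i).* Let $\chi(y)=\max(-L,\min(y,L))$, and take
$$
\psi(s)=\frac{\sqrt6}{\pi}\chi(\ln s+\kappa),\qquad m_j=\frac{\sqrt6}{\pi}\chi(\ln\sigma_j). \tag{A.5}
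$$
Since $\chi$ is 1-Lipschitz, $|\psi(\sigma_j\xi)-m_j|\le\frac{\sqrt6}{\pi}|\ln\xi+\kappa|$, which gives (A.4). The function $\psi$ is constant beyond $e^{-\kappa}B<(1-\eta)s^\circ$. It is nondecreasing and $s_x\ge B$, so
$$
\langle\psi\rangle\ge\frac1B\int_0^B\psi\ge\frac{\sqrt6}{\pi}\,\frac1B\int_0^B\ln s\,ds=\frac{\sqrt6}{\pi}(L-1).
$$
Lemma A.1 gives (2.5).

*Proof of (ii).* Here $R\to\infty$ and $d\le L$. Put
$$
c=\frac{1-\eta}{1+\eta},\qquad \Sigma=cR^d=\frac{cB}{\Lambda}.
$$

**Case 1: all $\sigma_j<\Sigma$, and $d\le\Lambda^2$.** Take $\psi=R^{(1+\eta)/2}\mathbb 1_{((1-\eta)B,\infty)}$ and $m_j=0$. Then $|\psi|\le B^{5/8}\le\ln n$. Condition (A.4) holds because
$$
\mathbb P(\sigma_j\xi>(1-\eta)B)\le e^{-(1-\eta)B/\Sigma}=R^{-1-\eta}.
$$
Moreover $\langle\psi\rangle\ge\eta R^{(1+\eta)/2}\ge d\sqrt{R/\Lambda}$, and Lemma A.1 gives the required bound.

**Case 2: some $\sigma_j\ge\Sigma$, or $d>\Lambda^2$.** List the distinct values of the $\sigma_j$ lying in $[1,\Sigma]$, together with $\Sigma$, as
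$$
1=u_0<u_1<\dots<u_q=\Sigma ,
$$
and set $g_k=u_k/u_{k-1}$. Put $d'=d$ if some $\sigma_j\ge\Sigma$, and $d'=d+1$ otherwise. Then $q\le d'$. If $d'=d+1$, then $d>\Lambda^2$. So in both cases $\rho=\Sigma^{1/d'}$ satisfies
$$
ce^{-1/\Lambda}R\le\rho\le R .
$$

Call $k$ *wide* if $g_k\ge D:=e^{-3}\rho$, and let $f(g)=\sqrt{g/\ln g}$. We first show that
$$
\sum_{k\text{ wide}}f(g_k)\ \ge\ d'f(\rho)\ \ge\ (1+o(1))\,d\sqrt{cR/\Lambda}. \tag{A.6}
$$
The function $y\mapsto f(e^y)$ is log-convex on $(0,\infty)$, so it lies above its tangent at $y_0=\ln\rho$. This tangent is
$$
T(y)=f(\rho)\Big(1+\tfrac12\big(1-\tfrac1{y_0}\big)(y-y_0)\Big),
$$
and $T(y)\le0$ for $y\le y_0-3$. Add $d'-q$ further ratios equal to $1$. The $d'$ numbers $\ln g_k$ then have mean $y_0$. Consequently the first sum in (A.6) is at least $\sum_kT(\ln g_k)=d'f(\rho)$, as claimed.

For wide $k$, put $b_k=(1+\eta)u_{k-1}\ln g_k$, and define
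$$
\psi=\frac1{1+\eta}\sum_{k\text{ wide}}f(g_k)\mathbb 1_{(b_k,\infty)},\qquad m_j=\frac1{1+\eta}\sum_{k\text{ wide},\ u_k\le\sigma_j}f(g_k).
$$
Then $m_0=0$, and $\psi$ and the $m_j$ are bounded by $(L+1)\sqrt B\le\ln n$. Also
$$
b_k=(1+\eta)u_k\frac{\ln g_k}{g_k}\le\Sigma\le\frac B\Lambda .
$$
Hence $\psi$ is constant beyond $B/\Lambda$, and (A.6) gives
$$
\langle\psi\rangle\ge(1+o(1))\frac{\sqrt c}{1+\eta}\,d\sqrt{R/\Lambda}. \tag{A.7}
$$

To check (A.4), fix $\sigma=\sigma_j$. For each $k$, either $u_k\le\sigma$ or $u_{k-1}\ge\sigma$. Therefore, with sums over wide $k$,
$$
(1+\eta)\big(\psi(\sigma\xi)-m_j\big)=-\sum_{u_k\le\sigma}f(g_k)\mathbb 1_{\sigma\xi\le b_k}+\sum_{u_{k-1}\ge\sigma}f(g_k)\mathbb 1_{\sigma\xi>b_k}.
$$

A term of the first sum has $L^2$ norm at most $f(g_k)\sqrt{b_k/\sigma}=\sqrt{(1+\eta)u_k/\sigma}$. Along the wide indices, $u_k$ grows by a factor at least $D$. These norms thus add up to at most $\sqrt{1+\eta}/(1-D^{-1/2})$.

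In the second sum, put $y_k=u_{k-1}/\sigma\ge1$. The $L^2$ norm of the corresponding term is
$$
f(g_k)\,g_k^{-(1+\eta)y_k/2}\le g_k^{-\eta y_k/2}\le D^{-\eta y_k/2}.
$$
For the $i$-th term of this sum, $y_k\ge D^{i-1}\ge i$. These norms add up to at most $\sum_{i\ge1}D^{-\eta i/2}=o(1)$.

The total is at most $\sqrt{1+\eta}+o(1)\le1+\eta$, which proves (A.4). We apply Lemma A.1 with (A.7), and finally let $\eta\to0$. This proves (2.6). ∎

### A.2. Proof of Theorem 2.2

Let $M_j=N_j-\int Y_j\,pw_j\ell\,ds$ be the counting process martingale of group $j$; see [2] for the standard properties used below. For a bounded function $f$ with bounded support, put
$$
Z_j(f)=\frac1{pw_j}\int f\,\frac{\mathbb 1_{Y_j>0}}{Y_j}\,dM_j,\qquad
\|f\|_j^2=\frac1{w_j}\int f(s)^2\,\ell(s)\exp\Big(w_j\int_0^s\ell\Big)ds .
$$
The symbol $\Pi_n$ stands for a fixed power of $\ln n$, which may change from line to line.

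**Lemma A.2.** *Let $\omega$ be a probability density on $(0,b]$ with $\omega\le K/b$, where $K$ is fixed and $b\to\infty$. Assume that $\sigma_j\ge1$ and that $n/n_j$, $\sigma_j$ and $e^{b/\sigma_j}$ are at most $\Pi_n$. Put $v=\omega/\int\omega\ell$. Then:*

*(a) $\ \|v\|_j^2\le(1+o(1))\,K\,\dfrac{\sigma_j}{b}\exp\big((1+o(1))\,b/\sigma_j\big)$.*

*(b) For every bounded $f$ supported in $(0,b]$, $Z_j(f)$ is centred and $\mathbb EZ_j(f)^2\le(1+o(1))\|f\|_j^2/(pn_j)$.*

*(c) The variable $\ln\widehat a_j(\omega)-\ln\big(pw_j\int\omega\ell\big)-Z_j(v)$ has $L^2$ norm at most $\Pi_n/n$.*

*Proof.* By (A.2), $\int\omega\ell=1+o(1)$ and $w_j\int_0^b\ell=(1+o(1))b/\sigma_j$. Together with $\int\omega^2\ell\le(K/b)\int\omega\ell$, this gives (a).

For $s\le b$, the variable $Y=Y_j(s)$ is binomial, with mean
$$
\nu\ge n_j\exp\Big(-w_j\int_0^s\ell\Big)\ge n/\Pi_n .
$$
For a binomial variable, $\mathbb E(Y+1)^{-1}\le\nu^{-1}$ and $\mathbb E((Y+1)(Y+2))^{-1}\le\nu^{-2}$. We also have
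$$
\frac{\mathbb 1_{Y>0}}Y\le\frac1{Y+1}+\frac3{(Y+1)(Y+2)},\qquad \frac1{\max(Y,1)^2}\le\frac6{(Y+1)(Y+2)} .
$$
It follows that
$$
\mathbb E\frac{\mathbb 1_{Y>0}}{Y}\le\frac{1+o(1)}{\nu},\qquad \mathbb E\max(Y,1)^{-2}\le\frac6{\nu^2}. \tag{A.8}
$$
The martingale isometry reads $\mathbb EZ_j(f)^2=(pw_j)^{-1}\int f^2\ell\ \mathbb E(\mathbb 1_{Y_j>0}/Y_j)\,ds$, and (b) follows.

For (c), put $a=pw_j\int\omega\ell$, so that $1/\Pi_n\le a\le2$. Define $\zeta\ge-1$ by $\int\omega\,dN_j/Y_j=a(1+\zeta)$. Then
$$
\zeta=Z_j(v)-\int v\ell\,\mathbb 1_{Y_j=0}\,ds .
$$
The last integral lies in $[0,1]$ and vanishes unless $Y_j(b)=0$. That event has probability at most $e^{-n/\Pi_n}$.

Almost surely, the failures before $b$ occur at distinct values of $Y_j$, all at least $\max(Y_j(b),1)$. So the quadratic variation of $Z_j(v)$ is at most
$$
\Pi_n\sum_{k\ge\max(Y_j(b),1)}k^{-2}\le\frac{2\Pi_n}{\max(Y_j(b),1)} .
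$$
The Burkholder–Davis–Gundy inequality and (A.8) now give $\mathbb E\zeta^4\le\Pi_n/n^2$.

Finally,
$$
|\ln\widehat a_j(\omega)-\ln a-\zeta|\le8\zeta^2\ln n .
$$
For $\zeta\ge-1/2$ this follows from $|\ln(1+\zeta)-\zeta|\le\zeta^2$. For $\zeta<-1/2$ we have $1/n\le\widehat a_j(\omega)\le a$, so the left side is at most $\ln(2n)+1\le2\ln n$. This proves (c). ∎

Consider next the density (2.4). It is supported in $(0,(1+2\eta)B]$ and bounded by $1/(\eta B)$. If $s_x\le s'$, then $\int\omega_{J+1}\ell=\langle\ell\rangle$. Otherwise (A.1) gives
$$
\Big|\int\omega_{J+1}\ell-\langle\ell\rangle\Big|\le2\sup_{s>s'}|\ell(s)-\ell_\infty|\le n^{-(1+\eta)/2+o(1)}=o(n^{-1/2}). \tag{A.9}
$$

In both designs of Section 4, $J=O(L)$, and every term $\widehat a_j(\omega_i)$ in (2.3) satisfies the assumptions of Lemma A.2. Indeed, $1\le\sigma_j\le2B$, $n/n_j=O(L)$, and the ratios $b/\sigma_j$ computed below are at most $L$.

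Put $v_0=0$ and $v_i=\omega_i/\int\omega_i\ell$ for $i\geq 1$. Take logarithms in (2.3) and apply Lemma A.2(c) to each of the $2J+1$ terms. The coefficients $\beta_j$ cancel, and (A.9) gives
$$
\ln\frac{\theta_x}{\widehat\theta_x}=\sum_{j=0}^JZ_j(v_{j+1}-v_j)+\text{a term of }L^2\text{ norm }o(n^{-1/2}).
$$
The groups are independent. By Lemma A.2(b),
$$
\mathbb E\ln^2\frac{\widehat\theta_x}{\theta_x}\le(1+o(1))\sum_{j=0}^J\frac{W_j}{pn_j}+o\Big(\frac1n\Big),\qquad W_j=\|v_{j+1}-v_j\|_j^2 . \tag{A.10}
$$

*Proof of (ii).* Use the design of Section 4.1. For $\omega_j$ in group $j$, $1\le j\le d$, we have $K=1$ and $b/\sigma_j=(1-\eta)\Lambda/R_1\to0$. Lemma A.2(a) gives
$$
\|v_j\|_j^2\le(1+o(1))\frac{1+4\eta}{1-\eta}\,\frac R\Lambda .
$$
For $\omega_{j+1}$ in group $j$, the ratio $b/\sigma_j$ equals $(1-\eta)\Lambda$ when $j<d$. When $j=d$ it equals
$$
\frac{(1+2\eta)B}{(1+4\eta)R^d}=\frac{1+2\eta}{1+4\eta}\,\Lambda\le(1-\eta)\Lambda .
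$$
In both cases $\|v_{j+1}\|_j^2\le R^{1-\eta+o(1)}$. Hence $W_0/n_0=o(R/(n\Lambda))$, and by the triangle inequality
$$
W_j\le(1+o(1))\frac{1+4\eta}{1-\eta}\,\frac R\Lambda,\qquad 1\le j\le d .
$$
Since $n_j\sim n/d$ for $j\geq1$, the bound (A.10) is at most
$$
(1+o(1))\,\frac{1+4\eta}{1-\eta}\,\frac{d^2R}{pn\Lambda}.
$$
Letting $\eta\to0$ proves (ii).

*Proof of (i).* Use the design of Section 4.2. For $\omega_1$ in group $0$ we have $b/\sigma_0=\frac14\ln L$. All the other ratios $b/\sigma_j$ are bounded. Lemma A.2(a) gives
$$
W_0\le L^{1/4+o(1)},\qquad W_1=O(\sqrt L),\qquad W_J=O(1).
$$
These three groups contribute $O(L/n)$ to (A.10).

For $2\le j\le J-1$, substitute $s=\sigma_jy$. On the supports of $\omega_j$ and $\omega_{j+1}$, the variable $y$ stays in a fixed compact subset of $(0,\infty)$, and $\sigma_j\ge\sqrt L\to\infty$. By (A.1) and (A.2), we have there $\ell=1+o(1)$ and $w_j\int_0^s\ell=y+o(1)$. Therefore $W_j=Q_\lambda(\omega)+o(1)$, where
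$$
Q_\lambda(\omega)=\int_0^\infty\big(e^{-\lambda}\omega(e^{-\lambda}y)-\omega(y)\big)^2e^y\,dy .
$$
As $n_j\sim n/J$ and $J\sim L/\lambda$, we obtain
$$
\mathbb E\ln^2\frac{\widehat\theta_x}{\theta_x}\le\Big(\frac{Q_\lambda(\omega)}{\lambda^2}+o(1)\Big)\frac{L^2}{pn}. \tag{A.11}
$$
If $\liminf d/L>0$, a sufficiently large fixed $\lambda$ gives $J\le d$. This proves the second assertion of (i).

If $d/L\to\infty$, every fixed $\lambda$ is allowed. With $G(y)=y\omega(y)$, dominated convergence gives
$$
\lim_{\lambda\to0}\frac{Q_\lambda(\omega)}{\lambda^2}=\int_0^\infty G'(y)^2e^y\,dy .
$$
It remains to bring this integral arbitrarily close to $6/\pi^2$.

Let $G_*(y)=y\omega_*(y)$, with $\omega_*$ from (4.1). The function $(\ln u+\kappa)e^{-u}$ has integral zero and changes sign once, from negative to positive. Hence $G_*>0$. Moreover $G_*(y)=O(y|\ln y|)$ near zero and $G_*(y)=O(e^{-y}\ln y)$ at infinity. An integration by parts gives
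$$
\int\omega_*=-\int G_*'(y)\ln y\,dy=\frac6{\pi^2}\operatorname{Var}\ln\xi=1,
$$
and directly
$$
\int G_*'(y)^2e^y\,dy=\Big(\frac6{\pi^2}\Big)^2\operatorname{Var}\ln\xi=\frac6{\pi^2}.
$$

Take a smooth cutoff $0\le\phi_\epsilon\le1$ that equals $1$ on $[2\epsilon,1/\epsilon]$ and vanishes outside $[\epsilon,1/\epsilon+1]$. It can be chosen with derivative $O(1/\epsilon)$ on the left ramp and $O(1)$ on the right ramp. Then
$$
\int(G_*\phi_\epsilon')^2e^y\,dy=O\big((\epsilon+e^{-1/\epsilon})\ln^2\epsilon\big)\to0\qquad(\epsilon\to0).
$$
So the densities $\omega=\omega_*\phi_\epsilon/\int\omega_*\phi_\epsilon$ satisfy $\int G'^2e^y\to6/\pi^2$. In (A.11) we let $n\to\infty$, then $\lambda\to0$, then $\epsilon\to0$. This proves (i). ∎

### A.3. Proof of Corollary 3.2

Write any estimator of $S_0(x)$ as $x^{-1/\widetilde\theta}$. By (A.2), all values of $\theta_x$ on $\mathcal P_n(\beta^*)$ lie in an interval $[\theta^*(1-o(1)),\theta^*(1+o(1))]$. Projecting $\widetilde\theta$ onto this interval does not increase any of the three losses. On the interval, uniformly,
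$$
\mathcal K(\widetilde\theta,\theta_x)\sim\frac12\ln^2\frac{\widetilde\theta}{\theta_x},\qquad
\ln^2\frac{\widetilde S_0(x)}{S_0(x)}=\Big(\frac{\ln x}{\widetilde\theta}-\frac{\ln x}{\theta_x}\Big)^2\sim\Big(\frac{\ln x}{\theta^*}\Big)^2\ln^2\frac{\widetilde\theta}{\theta_x}.
$$
The corollary follows. ∎

### A.4. Proof of Theorem 5.1

Regard each $z$ as a modality, with $\sigma_z=e^{-\beta^*\cdot z}$. The proof of Lemma A.1 does not depend on the number of modalities. Since $|\ln\sigma_z|\le L$, formula (A.5) gives $m_z=-\frac{\sqrt6}{\pi}\beta^*\cdot z$. The family used in that proof is therefore log-linear, with
$$
\beta=\Big(1+\frac{\sqrt6}{\pi}a\Big)\beta^*,\qquad \|\beta-\beta^*\|\le AL\le r_n .
$$
The lower bound follows as in Theorem 2.1(i).

For the upper bound, take $\|\beta^*\|=L$. Every value of $\sigma_z$ in $[1,B]$ is then available, with $z=0$ as the reference. So the design of Section 4.2 can be used for every $\lambda$, and the proof of Theorem 2.2(i) applies. ∎

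### A.5. Proof of Proposition 5.2

(i) Apply Lemma A.1 with $\psi\equiv1$ and $m_j=0$. This family leaves $\beta$ unchanged, and it gives the lower bound $(1+o(1))/(pn)$.

For the upper bound, assign all subjects to one modality with $\sigma_1=B$. Estimate $\ln\langle\ell\rangle$ by $\ln\widehat a_1(\omega)-\beta_1-\ln p$, where $\omega$ is the density (2.4). Lemma A.2 and (A.9) give a risk $O(1/n)$.

(ii) Here $B=s^\circ$. Choose $z$ with $\|z\|=1/2$ and $\beta^*\cdot z=-L$. Assign half of the subjects to $z$ and half to $2z$, so that $\sigma_1=B$ and $\sigma_2=B^2$. Let $\omega_j$ be uniform on $(2\sigma_j,3\sigma_j]$. By (A.1), $\int\omega_j\ell=\ell_\infty+o(n^{-1/2})$. By Lemma A.2, the statistic
$$
2\ln\widehat a_1(\omega_1)-\ln\widehat a_2(\omega_2)-\ln p
$$
estimates $\ln\ell_\infty=\ln(\theta^*/\theta)$ with mean square error $O(1/n)$. ∎
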